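# The Square Root Is the Critical Power for Sharpness Reduction on the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Li and Panigrahi (2022) proved that Gradient Descent (GD) on $\sqrt L$ oscillates along the top Hessian eigenvector and drifts along the manifold of minimizers so as to reduce the sharpness $\lambda_1$. We ask what happens for other powers $L^p$, and show that the implicit bias changes at $p=1/2$. For every $p\in(1/2,1)$, GD follows a gradient flow of $\lambda_1$, with no injected noise. For $p$ just below $1/2$, a second oscillation of period four appears. Its direction is the eigenvector whose eigenvalue is *closest to $\lambda_1/2$*, and that eigenvalue enters the implicit regularizer. We give the new limiting flow in closed form and show that it can increase the sharpness. We prove convergence to this flow, without noise, for an open set of spectra. For arbitrary spectra with a unique such eigenvalue, we prove it to first order in $1-2p$, with tiny noise, over an exponentially wide range of learning rates. At $p=1/2$, the analysis improves the known tracking error from $O(\sqrt\eta)$ to $O(\eta)$.

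## 1 Introduction

Classical analyses of GD keep the product of learning rate (LR) and sharpness below $2$, where sharpness means the top Hessian eigenvalue $\lambda_1$. Cohen et al. (2021) found that neural network training instead settles at this threshold, on the *Edge of Stability* (EoS). Arora, Li and Panigrahi (2022), henceforth ALP, gave two settings in which EoS can be analyzed for general losses. One of them applies GD to a non-smooth increasing function of a smooth loss $L$. They take the square root as their example, and prove that GD then moves along the manifold of minimizers by a gradient flow of $\lambda_1$.

One might expect the choice of function to affect only the speed of this motion. All powers $L^p$ have the same minimizers and the same gradient directions. For $p<1$, all of them make the effective LR $\eta pL^{p-1}$ blow up at the minimizers, so none of them lets GD settle there. We show that the power also affects the direction of the motion, through the following eigenvalue.

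**Definition 1.1 (Middle eigenvalue).** An eigenvalue $\lambda_k$ of a Hessian is its *middle eigenvalue* if $|\lambda_k-\lambda_1/2|<|\lambda_j-\lambda_1/2|$ for all $j\ne k$.

### 1.1 Three Regimes for GD on $L^p$

We study the iteration
$$x_{t+1}=x_t-\eta\nabla (L^p)(x_t),\qquad 0<p<1, \tag{1}$$
near a manifold $\Gamma$ on which $L=0$. As in Phase II of ALP, the initial distance to $\Gamma$ is of the order of one step.

**Our Contribution:**

1. For $1/2<p<1$, almost every trajectory on a quadratic converges to a symmetric two-cycle along the top eigenvector (Theorem 3.1). On general losses, GD follows a time change of the gradient flow of $\lambda_1$ (Theorem 4.3).
2. For $p=1/2$, the perturbed algorithm of ALP tracks its limiting flow with error $O(\eta)$ (Theorem 4.4). Their bound is $O(\sqrt\eta)$.
3. For $p$ just below $1/2$, GD follows a time change of the gradient flow of
$$\log\lambda_1+\Psi_p(\lambda_k/\lambda_1),$$
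where $\lambda_k$ is the middle eigenvalue and $\Psi_p$ is an explicit increasing function (Theorems 4.5 and 4.6). The root-mean-square angle to the top eigenvector is of order $\sqrt{1-2p}$. GD can move away from the flattest minimizer (Corollary 4.7).

**Novelty of Our Analysis:** At $p=1/2$, the quadratic model has a continuum of two-cycles. Lowering $p$ pushes the iterates along this continuum until the middle eigenvector becomes unstable. We solve exactly for the resulting four-cycle. This cycle attracts for some spectra and repels for others, so averaging over an attractor does not suffice. For general spectra we confine the iterates by an energy estimate at every scale. We then show that their time averages satisfy the two linear equations that define the four-cycle.

## 2 Related Works

**Limiting Flows around Manifolds of Minimizers:** We follow the iterates through the limit map of gradient flow, as in Li, Wang and Arora (2022) and ALP. Flows that reduce the top eigenvalue are also known for normalized networks with weight decay (Lyu, Li and Arora, 2022) and for full-batch sharpness-aware minimization (Wen, Ma and Li, 2023). Label noise reduces the trace. Ma et al. (2022) give a quasi-static derivation of flatness-driven motion for subquadratic losses, in the spirit of our case $p>1/2$. Josz (2026) treats normalized GD with decreasing step sizes through Lyapunov functions. We know of no earlier result in which the eigenvalue nearest $\lambda_1/2$ is singled out as a regularizer.

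**Self-Stabilization:** Damian, Nichani and Lee (2023) explain EoS by a feedback in which an unstable oscillation restores its own stability. Central flows (Cohen et al., 2025; Berthier, 2026) model its time average. MacDonald and Vidal (2026) analyze large-step GD near a manifold of flat minima. In these works the oscillating directions belong to the top of the spectrum. Our feedback is of the same type, but it acts on the middle eigenvector and is already present when $L$ is quadratic.

**Periodic Orbits:** Two-cycles and period doubling for GD are studied by Chen and Bruna (2023) and Hofmann (2026). Fong and Yang (2026) construct four-cycles for Adam. When $\lambda_k=\lambda_1/2$, the effective step sizes on our four-cycle are the two-step Chebyshev steps (Young, 1953).

**Ideas Taken from ALP:** The threshold called $\zeta$ below is their function $g$, divided by $\lambda_1$. They use it to keep the top component of the iterate from vanishing. We also adapt their invariant sets and their potential for the quadratic case. Like them, we use the coupling argument of Jin et al. (2017) to escape unstable states.

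## 3 Warm-up: Quadratic Loss Functions

Throughout the paper we write
$$\gamma=2-2p,\qquad \varepsilon=\gamma-1=1-2p,\qquad \beta=2-\frac2\gamma=\frac{1-2p}{1-p}.$$
Let $L(x)=\frac12\lambda_1x^\top Ax$ on $\mathbb R^M$, with $M\ge2$. Here $A$ has eigenvalues $1=r_1>r_2\ge\dots\ge r_M>0$ and unit eigenvectors $v_j$. Set
$$h=\eta^{1/\gamma},\qquad \alpha=\sqrt{2/\lambda_1}\,(p\lambda_1)^{1/\gamma},\qquad w=\frac{A^{1/2}x}{h\alpha}. \tag{2}$$
Then (1) becomes
$$w_{t+1}=Q(w_t):=(I-s_tA)w_t,\qquad s_t=\|w_t\|^{-\gamma}. \tag{3}$$
The number $s_t$ is the effective LR times the sharpness, which ALP call the *stableness*. We call a periodic orbit *attracting* if all its multipliers lie in the open unit disc.

**Theorem 3.1.** Let $1/2<p<1$. The two-cycle $\pm2^{-1/\gamma}v_1$ is attracting. Every orbit with $\langle w_t,v_1\rangle\neq0$ for all $t$ converges to it, and almost every $w_0$ has such an orbit.

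On the line $\mathbb Rv_1$, the derivative of $Q$ is $1+\varepsilon s$. Hence for every $p<1/2$, all periodic orbits on this line are unstable. There is, however, an explicit orbit off the line. For $r\in(0,1)$ put
$$\zeta=\frac{1-\sqrt{1-2r(1-r)}}2,\qquad \kappa=\frac{r-\zeta}{1-\zeta}.$$
Then $2\zeta(1-\zeta)=r(1-r)$, which gives
$$0<\kappa<1,\qquad (1-\zeta-r)\kappa=\zeta. \tag{4}$$
For $p\le1/2$, define $\omega_1$ and $Y_*$ by
$$\omega_1+Y_*=\zeta^{-\beta},\qquad \omega_1+\kappa^2Y_*=(1-\zeta)^{-\beta}, \tag{5}$$
and put $\omega_k=\frac r2(1+\kappa^2)Y_*$. Explicitly,
$$\omega_1=\frac{(1-\zeta)^{-\beta}-\kappa^2\zeta^{-\beta}}{1-\kappa^2},\qquad \omega_k=\frac{r(1+\kappa^2)}{2(1-\kappa^2)}\Big(\zeta^{-\beta}-(1-\zeta)^{-\beta}\Big). \tag{6}$$
We have $\omega_k>0$ for $p<1/2$. As $p\uparrow1/2$, $\omega_1=1+O(\varepsilon)$ and $\omega_k=\Theta(\varepsilon)$.

**Proposition 3.2 (The four-cycle).** Let $p<1/2$, let $r=r_k$ with $k\ge2$, and suppose $\omega_1>0$. In the basis $(v_1,v_k)$, the points
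$$\zeta\big(\sqrt{\omega_1},\ \pm\sqrt{Y_*}\big),\qquad -(1-\zeta)\big(\sqrt{\omega_1},\ \pm\kappa\sqrt{Y_*}\big)$$
form an orbit of period four. The average of $s^2A^{1/2}ww^\top A^{1/2}$ over this orbit is $\omega_1v_1v_1^\top+\omega_kv_kv_k^\top$.

*Proof.* By (5), $s=1/\zeta$ at the first pair of points and $s=1/(1-\zeta)$ at the second pair. By the definition of $\kappa$, $Q$ maps the first pair to the second and keeps the sign $\pm$. By (4), it maps the second pair to the first and reverses that sign. The off-diagonal terms of the average therefore cancel, and the diagonal terms are as stated. ∎

The next result explains the role of the middle eigenvalue. Let $\pi_0=\zeta^\beta Y_*$ and $\pi_1=(1-\zeta)^\beta\kappa^2Y_*$. These are the squared sines of the two angles between the cycle and $v_1$. Define
$$\Delta=\Big(1+\frac\varepsilon\zeta+\gamma\pi_0\frac{1-\kappa}\kappa\Big)\Big(1+\frac\varepsilon{1-\zeta}-\gamma\pi_1(1+\kappa)\Big),\qquad \chi=\frac{2\gamma^2(\pi_0-\pi_1)(\kappa+\kappa^{-1})}{1-r}.$$

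**Proposition 3.3 (Stability).**

(a) If some $r_j$ is strictly closer to $1/2$ than $r_k$, the four-cycle is unstable.

(b) If $r_k$ is the middle eigenvalue, the cycle is attracting if and only if $\Delta<1$ and $\chi<2(1+\Delta)$.

(c) For $r$ in a compact subset of $[0.85,1)$, these inequalities hold for all $p<1/2$ close enough to $1/2$. For $r=1/2$ and such $p$, we have $\Delta>1$.

The favorable case in (c) describes a spectrum with a cluster of large eigenvalues, possibly accompanied by a bulk of small ones. Theorem 3.1 and Proposition 3.3 are proved in Appendix A.

## 4 Main Results

### 4.1 Key Assumptions

**Assumption 4.1.** The loss $L:\mathbb R^D\to\mathbb R$ is $\mathcal C^4$, and $\Gamma$ is a $(D-M)$-dimensional $\mathcal C^2$ submanifold of local minimizers with $L=0$. On $\Gamma$, the Hessian has rank $M\ge2$ and $\lambda_1>\lambda_2$.

These are the assumptions of ALP, with $M=1$ excluded. The next one is used only when $p<1/2$.

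**Assumption 4.2.** There is an index $k$ such that $\lambda_k$ is the middle eigenvalue at every point of $\Gamma$.

Both assumptions are needed only near the limiting flow, since $\Gamma$ may be replaced by an open subset.

### 4.2 Notations and the Limiting Flow

Let $\Phi(x)$ be the limit of the gradient flow of $L$ started at $x$, and let $\nabla_\Gamma$ be the gradient on $\Gamma$. For $z\in\Gamma$, put $A_z=\nabla^2L(z)/\lambda_1(z)$ and $S_z=A_z^{1/2}/\alpha(z)$, with $h$ and $\alpha$ as in (2). Let $Q_z$ be the map (3) on the normal space at $z$. We decompose an iterate as
$$z_t=\Phi(x_t),\qquad w_t=S_{z_t}(x_t-z_t)/h.$$
The angle between $w_t$ and the top eigenspace at $z_t$ is $\theta_t$.

Fix $z_*\in\Gamma$. The *limiting flow* is the solution of
$$\dot X=f(X):=-\frac{\alpha^2}4\Big(\omega_1\nabla_\Gamma\log\lambda_1+\omega_k\nabla_\Gamma\log\lambda_k\Big),\qquad X(0)=z_*. \tag{7}$$
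For $p\ge1/2$, the weights are $(\omega_1,\omega_k)=(2^\beta,0)$. For $p\le 1/2$, they are given by (6) with $r=\lambda_k/\lambda_1$. At $p=1/2$, both definitions give the flow $\dot X=-\frac18\nabla_\Gamma\lambda_1$ of ALP.

For $p<1/2$, wherever $\omega_1>0$, we can write
$$f=-\frac{\alpha^2(\omega_1+\omega_k)}4\,\nabla_\Gamma\big(\log\lambda_1+\Psi_p(r)\big),\qquad \Psi_p'(r)=\frac{\omega_k}{r(\omega_1+\omega_k)}>0.$$
This identifies the implicit regularizer.

### 4.3 Results for $p\ge 1/2$

**Theorem 4.3 (Above the critical power).** Fix $p\in(1/2,1)$, and suppose the solution of (7) exists on $[0,T]$. For almost every $y_0\in\mathbb R^D$, the iterates of (1) from $x_0=z_*+hy_0$ satisfy, as $\eta\to0$,
$$\max_{t\le T/h^2}\|x_t-X(th^2)\|=O(h).$$

Near the critical power we also use *perturbed GD*:
$$x_{t+1}=x_t-\eta\nabla(L^p)(x_t)+\xi_{t+1}. \tag{8}$$
At multiples of an integer $T_{\rm freq}\le(\varepsilon+\eta)^{-1/2}$, the $\xi_t$ are independent and uniform on a ball of radius $\Theta(\eta^{100})$. At other times they vanish. For $p=1/2$, this includes Algorithm 2 of ALP.

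Let $P_{\le r}$ be the spectral projector of $A_{z_*}$ for $(0,r]$. Let $\mathcal I$ be the set of normal vectors $w$ at $z_*$ with $\|P_{\le r}w\|\le r$ for all $r\in(0,1]$. We start (8) from any point satisfying
$$\|x_0-z_*\|=O(h),\qquad \operatorname{dist}(w_0,\mathcal I)=O(h),\qquad \min\{|\langle w_0,v_1\rangle|,\ 1-\|w_0\|\}=\Omega(1). \tag{9}$$
At $p=1/2$, these are the three Phase II conditions of ALP, written in our scaling.

**Theorem 4.4 (At the critical power).** Let $p=1/2$, and suppose the solution of (7) exists on $[0,T]$. Under (9), for small $\eta$ and with probability $1-O(\eta^{10})$, the iterates of (8) satisfy
$$\max_{t\le T/\eta^2}\|x_t-X(t\eta^2)\|=O(\eta).$$

### 4.4 Results for $p<1/2$

**Theorem 4.5 (Fixed power, no noise).** Fix $p<1/2$. Suppose the solution of (7) exists on $[0,T]$, and that along it
$$\omega_1>0,\qquad\Delta<1,\qquad\chi<2(1+\Delta).$$
Let $y_0$ belong to the nonempty open set of vectors for which the $Q_{z_*}$-orbit of $S_{z_*}y_0$ converges to the four-cycle or its negative. Then the iterates of (1) from $x_0=z_*+hy_0$ satisfy, as $\eta\to0$,
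$$\max_{t\le T/h^2}\|x_t-X(th^2)\|=O(h).$$

The next theorem makes no stability assumption.

**Theorem 4.6 (General spectra).** Suppose the flow for $p=1/2$ exists on $[0,T]$. There is $c_*>0$ such that the following holds whenever
$$0<\varepsilon\le c_*,\qquad e^{-c_*/\varepsilon}\le\eta\le\varepsilon^2.$$
Let $X$ solve (7) for $p=(1-\varepsilon)/2$. Under (9), with probability $1-O(\eta^{10})$, the iterates of (8) satisfy
$$\max_{t\le T/h^2}\|x_t-X(th^2)\|=O\Big(\varepsilon\sqrt{\varepsilon\log(1/\eta)}\Big),\qquad \frac{h^2}T\sum_{t\le T/h^2}\theta_t^2=\Theta(\varepsilon).$$
The constants do not depend on $\varepsilon$ or $\eta$.

The error is $o(\varepsilon)$ when $\varepsilon\log(1/\eta)\to0$, while the weight of the middle eigenvalue is $\Theta(\varepsilon)$. For example, if $\lambda_k=\lambda_1/2$, then
$$\omega_k=\sqrt2\log(1+\sqrt2)\,\varepsilon+O(\varepsilon^2).$$

### 4.5 Sharpness Can Increase

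**Corollary 4.7.** Let
$$L(z,y_1,y_2)=\tfrac12(1+z^2)y_1^2+\tfrac9{20}e^zy_2^2,\qquad \Gamma=\{y_1=y_2=0,\ |z|<0.05\},$$
and let $z_*=0$ be the flattest minimizer. For $p\ge1/2$, the limiting flow stays at $z_*$. For every $p<1/2$ close enough to $1/2$, Theorem 4.5 applies for all $T$, and the sharpness is strictly increasing along the limiting flow.

*Proof.* Here $\lambda_1=1+z^2$, which gives the first claim. Also $k=2$ and $r\in[0.85,0.95]$, so Proposition 3.3(c) applies. The flow is
$$\dot z=-\frac{\alpha^2}4\Big(\frac{2z\,\omega_1}{1+z^2}+\omega_k\Big).$$
The bracket is positive at $0$ and has a zero at some $z=-\Theta(\varepsilon)$. So $z$ decreases strictly for all time and stays in $\Gamma$. ∎

More generally, for $p<1/2$ a flattest minimizer is stationary for (7) only if it is also a critical point of $\lambda_k$ on $\Gamma$.

## 5 Proof Overview

### 5.1 Properties of $\Phi$

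We use the following known facts (Li, Wang and Arora, 2022; ALP, Appendix B.2).

**Lemma 5.1.** Near $\Gamma$, the map $\Phi$ is $\mathcal C^2$ with locally Lipschitz second derivative, and $\partial\Phi(x)\nabla L(x)=0$. At $z\in\Gamma$, $\partial\Phi(z)$ is the orthogonal projector onto the tangent space. If $\lambda_j>0$ is a simple eigenvalue, then
$$\partial^2\Phi(z)[v_j,v_j]=-\tfrac12\nabla_\Gamma\log\lambda_j(z).$$

Thus the motion of $z_t$ is determined by the second moment of the steps. When $w_t$ follows an attracting cycle, Section 3 gives this moment. This proves Theorems 4.3 and 4.5 (Appendix B).

### 5.2 Analysis near the Critical Power

Write $w_t=a_tv_t+b_t$, where $v_t$ is a unit top eigenvector, $a_t\ge0$ and $b_t\perp v_t$. Near alignment, $a_t$ alternates approximately between $a$ and $1-a$, where $a\le1/2$. Over two steps, the power $p<1/2$ decreases $a$ by about $\varepsilon\log\frac{1-a}a$, while misalignment increases it by $\Theta(\|b_t\|^2)$.

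Over the same two steps, the $j$th coordinate of $b_t$ is multiplied by about
$$1-\frac{r_j(1-r_j)}{a(1-a)}.$$
As $a$ decreases, this factor first reaches $-1$ for the middle eigenvalue, at $a=\zeta$.

Appendix C shows that $a$ reaches $\zeta$ and stays close to it. The two effects on $a$ must then balance on average, and this balance is the linear system (5). The terms of the drift that are linear in $b_t$ telescope. At $p=1/2$, that cancellation gives the improved rate.

## 6 Conclusion

GD on $L^p$ regularizes the sharpness alone when $p\ge1/2$. Just below $1/2$, it also regularizes the eigenvalue nearest to half the sharpness.

Our results do not cover all $p<1/2$. When the four-cycle repels, they also do not cover the limit $\eta\to0$ at fixed $p$, because Theorem 4.6 requires $\eta\ge e^{-c_*/\varepsilon}$. All results start near the manifold, and their constants depend on the smallest nonzero Hessian eigenvalue. We have not tested whether the transition is visible in neural networks at practical learning rates.

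## Appendix A. Omitted Proofs for Quadratic Loss Functions

### A.1 Proof of Theorem 3.1

At $\pm2^{-1/\gamma}v_1$, the Jacobian of $Q$ has eigenvalues $1+2\varepsilon$ and $1-2r_j$ for $j\ge2$. All of them lie in $(-1,1)$.

The top coordinate can vanish only if it vanishes initially or some $\|w_t\|=1$. The map $Q$ is real analytic off the origin, and its Jacobian determinant is not identically zero. Preimages of null sets are therefore null, so the exceptional set is null.

It remains to prove that $\rho_t:=\|w_t\|^\gamma\to1/2$. The other coordinates then decay geometrically, and convergence follows.

**Preparation.** Put $n=2/\gamma>2$ and $m_t(r)=\sum_{r_j\le r}\langle w_t,v_j\rangle^2$. Let
$$K_*=\max_{0\le u\le1/2}u^{n-2}(1-u)^2.$$
Then $2^{-n}\le K_*<4\cdot2^{-n}$, and $K_*=2^{-n}$ when $n\ge4$.

If $\rho_t\le r/2$, then
$$m_{t+1}(r)\le(r/\rho_t-1)^2\rho_t^n\le K_*r^n. \tag{10}$$
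If $\rho_t>r/2$, then $m_{t+1}(r)\le m_t(r)$. Taking $r=1$ shows that the orbit is bounded.

For $K'>K_*$, the inequality $m_t(r)>K'r^n$ forces $\rho_t>(K')^{1/n}r>r/2$. So $m_t(r)$ decays geometrically while that inequality holds. Hence
$$\limsup_t m_t(r)\le K_*r^n. \tag{11}$$

**Low times.** Call $t$ *low* if $\rho_t\le1/2$. Suppose first that $n\ge4$. By (10), every low time is followed by a low time. If there is no low time, then (11) already gives $\rho_t\to1/2$.

Now let $n<4$. Apply (11) to the finitely many eigenvalues. For large $t$, this gives $m_t(r)\le4\cdot2^{-n}r^2$ for all $r\in(0,1]$, and in particular $\rho_t\le1$. Suppose $\rho=\rho_t=(1+x)/2$ with $0<x\le1$. Only eigenvalues $r_j<x$ have $|1-r_j/\rho|>1/\rho-1$. Therefore
$$\|w_{t+1}\|^2\le\Big(\frac1\rho-1\Big)^2\rho^n+\int_0^x\frac2\rho\Big(1-\frac r\rho\Big)m_t(r)\,dr\le2^{-n}\Big[(1-x^2)^2+\frac{8x^3(2-x)}{3(1+x)^2}\Big].$$
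Since $3x(2-x)\le(1+x)^2$, the bracket is at most $(1-x^2)^2+\frac89x^2\le1$. So $t+1$ is low.

In all remaining cases, low times thus eventually recur with gaps of at most two.

**Alignment.** Let $\psi(\rho)=1-\rho-\rho^{1-\gamma}(1-\rho)^\gamma$. This function is continuous, positive on $[0,1/2)$, and zero at $1/2$. At a low time, $\|w_{t+1}\|\le(1/\rho_t-1)\|w_t\|$, so
$$\rho_{t+1}\le1-\rho_t-\psi(\rho_t).$$
Over one step and over two steps, $|\langle w_t,v_1\rangle|$ is multiplied respectively by
$$\frac1{\rho_t}-1\qquad\text{and}\qquad1+\frac{1-\rho_t-\rho_{t+1}}{\rho_t\rho_{t+1}}.$$
Both factors are at least $1+\psi(\rho_t)$. The top coordinate is nonzero and bounded, so $\rho_t\to1/2$ along low times. At the other large times, $1/2<\rho_t\le1-\rho_{t-1}$, which gives the same limit. ∎

### A.2 Proof of Proposition 3.3

Along the cycle, the Jacobian preserves the plane of $(v_1,v_k)$ and each remaining coordinate axis. For $j\notin\{1,k\}$, the two-step multiplier is
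$$\Big(1-\frac{r_j}\zeta\Big)\Big(1-\frac{r_j}{1-\zeta}\Big)=1-\frac{2r_j(1-r_j)}{r(1-r)}.$$
This proves (a). It also shows that these multipliers lie in $(-1,1)$ in case (b).

In the plane, use the logarithms of the absolute values of the coordinates. The cycle then has period two. Its Jacobians are $J_i=I+\gamma g_ie_i^\top$ for $i=0,1$, where
$$e_i=(1-\pi_i,\ \pi_i),\qquad g_0=\Big(\frac{-1}{1-\zeta},\ \frac{-r}{r-\zeta}\Big),\qquad g_1=\Big(\frac{-1}\zeta,\ \frac r{1-\zeta-r}\Big).$$
By (4), $\frac{1-r}{r-\zeta}=\frac{1-\kappa}\kappa$ and $\frac{1-r}{1-\zeta-r}=1+\kappa$. Substituting into $\det J_i=1+\gamma\langle e_i,g_i\rangle$ gives $\det(J_1J_0)=\Delta$.

Next, $J_1J_0-I=\gamma g_0e_0^\top+\gamma g_1(J_0^\top e_1)^\top$, and $J_0^\top e_1-e_1$ is parallel to $e_0$. Therefore
$$\det(J_1J_0-I)=\gamma^2\det[g_0,g_1]\det[e_0,e_1]=\chi.$$
We have $\chi>0$, because $\kappa<1$ implies $\pi_1<\pi_0$. The characteristic polynomial of $J_1J_0$ has constant term $\Delta$, value $\chi$ at $1$, and value $2(1+\Delta)-\chi$ at $-1$. The Schur–Cohn criterion for real quadratics gives (b).

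For (c), note that $\chi\to0$ and $\Delta\to1$ as $\varepsilon\to0$. Only the sign of $\Delta-1$ matters. Put
$$R=\frac{1-\zeta}\zeta=\frac{1+\kappa}{\kappa(1-\kappa)}.$$
Then $Y_*=2\varepsilon\log R/(1-\kappa^2)+O(\varepsilon^2)$. Uniformly for $r$ in compact subsets of $(0,1)$,
$$\frac{(1-\kappa)(\Delta-1)}\varepsilon=\frac{1+\kappa}\kappa+(1-\kappa)\Big(2+\frac1R\Big)-2\Big(\kappa^2-\frac{1-\kappa}{\kappa(1+\kappa)}\Big)\log R+O(\varepsilon).$$

If $r\ge0.85$, then $\zeta<0.1$, so $\kappa\ge5/6$ and $R\ge12$. The first two terms sum to at most $2.55$. The subtracted term is at least $2\cdot0.58\cdot2.4>2.78$. Hence $\Delta<1$.

If $r=1/2$, then $\kappa=\sqrt2-1$. All three terms contribute positively, so $\Delta>1$. ∎

## Appendix B. Setups and Averaging for General Loss Functions

Let $\mathcal K\subset\Gamma$ be a small compact neighborhood of $X([0,T])$. For Theorem 4.6, take it around the flow for $p=1/2$. It is then also a neighborhood of the flow for all nearby $p$, and the constants below are uniform in such $p$. The maps $A_z$, $S_z$ and $f$ are Lipschitz on $\mathcal K$.

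Let $t_1$ be the first time at which $t\ge T/h^2$ or $z_t\notin\mathcal K$. All estimates concern times up to $t_1$.

**Lemma B.1 (Rescaling).** Fix $R>0$. Let $z\in\mathcal K$ and $x=z+hy$, with $\|y\|\le R$ and $\|S_zy\|\ge1/R$. In the variable $y$, the GD step agrees with
$$F_z(y)=y-\|S_zy\|^{-\gamma}A_zy$$
up to $O(h)$ in $\mathcal C^1$. The vector $w$ associated with $x$ is $S_zy+O(h)$.

If $\|x_t-z_t\|\le Rh$ and $\|w_t\|\ge1/R$, then, with $s_t=\|w_t\|^{-\gamma}$ and coefficients evaluated at $z_t$,
$$w_{t+1}=Q_{z_t}(w_t)+O(h), \tag{12}$$
$$z_{t+1}-z_t=\tfrac12h^2\alpha^2s_t^2\,\partial^2\Phi(z_t)[A^{1/2}w_t,A^{1/2}w_t]+O(h^3). \tag{13}$$
Moreover, $\|x_{t+1}-z_{t+1}\|\le Ch\|w_{t+1}\|+O(h^2)$, with $C$ independent of $R$.

*Proof.* Taylor expansion gives, in $\mathcal C^1$ as functions of $y$,
$$h^{-1}\nabla L=\lambda_1A_zy+O(h),\qquad h^{-2}L=(p\lambda_1)^{2/\gamma}\|S_zy\|^2+O(h).$$
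Substituting into $\eta pL^{p-1}\nabla L$ gives $F_z$.

By Lemma 5.1, $(x-\Phi(x))/h$ is the normal component of $y$ up to $O(h)$. This holds for every bounded $y$. It gives the formula for $w$ and the last claim. It also gives (12), because $S_zF_z=Q_zS_z$.

For (13), expand $\Phi$ to second order at $x_t$. The first-order term vanishes, and the step is $-h\alpha s_tA^{1/2}w_t+O(h^2)$. ∎

By the last claim, the bound $\|x_t-z_t\|=O(h)$ persists as long as $\|w_t\|$ stays bounded above and below. We use this without further comment. In the perturbed setting $h=\Theta(\eta)$, so the noise is absorbed by the error terms.

To prove a tracking bound $O(E+h)$ with $E$ small, it suffices to show
$$z_t-z_0=h^2\sum_{j<t}f(z_j)+O(E)\qquad\text{for all }t\le t_1. \tag{14}$$
Grönwall's inequality then gives $z_t=X(th^2)+O(E+h)$, which also rules out an early exit from $\mathcal K$.

**Proof of Theorems 4.3 and 4.5.** Let $\mathcal O_z$ be the two-cycle in the first case. In the second, let it be the union of the four-cycle and its negative. This finite set avoids the origin and is Lipschitz in $z$. It is attracting for all $z\in\mathcal K$ if $\mathcal K$ is small enough.

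By compactness, there are $n$ and $d_*>0$ such that $Q_z^n$ at least halves the distance to $\mathcal O_z$ whenever that distance is at most $d_*$. For small $d_*$, the intermediate iterates stay away from the origin.

Let $d_t=\operatorname{dist}(w_t,\mathcal O_{z_t})$. The $Q_{z_*}$-orbit of $S_{z_*}y_0$ converges to $\mathcal O_{z_*}$, by Theorem 3.1 or by assumption. By (12), $d_t\le d_*$ after a bounded number of steps. From then on, $d_{t+n}\le d_t/2+O(h)$ along an arithmetic progression of times. Thus $d_t=O(2^{-t/n}+h)$ for all $t$.

Sum (13) over four consecutive steps. On the two-cycle, $s^2A^{1/2}ww^\top A^{1/2}=2^\beta v_1v_1^\top$. On the four-cycle, use Proposition 3.2. In both cases Lemma 5.1 gives
$$z_{t+4}-z_t=4h^2f(z_t)+O\big(h^2(d_t+h)\big).$$
Summing proves (14) with $E=h$. ∎

## Appendix C. Analysis near the Critical Power

We prove Theorems 4.4 and 4.6 together. Put
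$$\phi=\varepsilon+\eta,\qquad \ell=\log(1/\eta),\qquad N=\big\lceil\sqrt{\ell/\phi}\,\big\rceil,\qquad \delta=K\sqrt{\phi\ell},$$
where $K$ is a large constant. We may assume that $\phi\ell$ is as small as needed after $K$ is fixed. Then
$$h=\Theta(\eta),\qquad N\delta\ge K\ell,\qquad N\phi\le2\delta/K.$$
The letters $c,C$ denote positive constants independent of $K$, $\varepsilon$ and $\eta$.

Write $w_t=a_tv_t+b_t$ as in Section 5.2. Let $B=A-A^2$ and $\mu=\|B\|$. Define $\zeta=\frac12(1-\sqrt{1-2\mu})<0.15$. This function is Lipschitz on $\mathcal K$, and it agrees with the earlier $\zeta$ under Assumption 4.2. Set
$$q_t=\|b_t\|^2,\quad V_t=\zeta(z_t)-a_t,\quad \sigma_t=\frac1{a_t(1-a_t)},\quad u_t=s_ta_t,\quad Y_t=s_t^2q_t.$$
We write $V^\pm$ for positive and negative parts. On $\mathcal K$, the *transverse* eigenvalues $r_2,\dots,r_M$ lie in $[c,1-c]$.

Fix $c_0<\frac12\min_{\mathcal K}\zeta$, small enough in terms of (9). Call $t$ *aligned* if $a_t\in[c_0,1-c_0]$ and $q_t$ is below a sufficiently small constant.

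### C.1 Dynamics near the Top Eigenvector

**Lemma C.1.** At an aligned time, $v_{t+1}=-v_t+O(\eta^2)$, and
$$s_t=\frac1{a_t}+O(q_t+\phi),\quad a_{t+1}=1-a_t+O(q_t+\phi),\quad b_{t+1}=(I-s_tA)b_t+O(\eta), \tag{15}$$
$$b_{t+2}=(I-\sigma_tB)b_t+O\big((q_t+\phi)\|b_t\|+\eta\big), \tag{16}$$
$$u_t^2+Y_t=s_t^\beta,\qquad a_{t+2}-a_t=u_{t+1}-u_t+O(\eta). \tag{17}$$
If also $a_t\le1/2$, then
$$a_{t+2}-a_t=\Theta(q_t)-\varepsilon\log\frac{1-a_t}{a_t}+O(\varepsilon^2+\eta), \tag{18}$$
$$\|b_{t+2}\|\le\big(1+CV_t^+-cV_t^-+C(q_t+\phi)\big)\|b_t\|+C\eta. \tag{19}$$
Here $\Theta(q_t)$ is a number in $[cq_t,Cq_t]$. If instead $1/2<a_t\le0.6$, then $\|b_{t+1}\|\le(1-c)\|b_t\|+C\eta$.

*Proof.* We have $s_t=(a_t^2+q_t)^{-\gamma/2}$. This gives the formula for $s_t$, the first identity in (17), and $u_t=1+O(q_t+\phi)$.

The top coordinate of $Q(w_t)$ is $a_t-u_t<0$, and $z_t$ moves by $O(\eta^2)$. So (12) gives the sign change of $v_t$, the relation $a_{t+1}=u_t-a_t+O(\eta)$, and (15). Applying these twice gives the rest of (17). It also gives (16), since
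$$\Big(I-\frac Aa\Big)\Big(I-\frac A{1-a}\Big)=I-\frac B{a(1-a)}.$$

For $a\le1/2$, transverse eigenvalues satisfy $|r_j-a|/(1-a)\le1-c$. Hence $Y_{t+1}\le(1-c)Y_t+O(\eta)$. Also,
$$s_t^\beta-s_{t+1}^\beta=2\varepsilon\log\frac{1-a_t}{a_t}+O(\varepsilon(q_t+\phi)).$$
Substituting these into
$$u_{t+1}-u_t=\frac{Y_t-Y_{t+1}-(s_t^\beta-s_{t+1}^\beta)}{u_t+u_{t+1}}$$
proves (18).

The transverse eigenvalues of $I-\sigma_tB$ lie in $[1-\sigma_t\mu,\,1-c]$, and
$$\sigma_t\mu-2=2\sigma_t(1-\zeta-a_t)V_t. \tag{20}$$
This proves (19). The last claim follows from (15), since $|1-r_j/a|\le1-c$ for $a\in[1/2,0.6]$. ∎

### C.2 Escaping Unstable Two-Cycles

**Lemma C.2.** There is $c_1>0$ such that, for large $K$ and with probability $1-O(\eta^{10})$, neither of the following occurs in a window ending by time $t_1$.

- **(E1)** For some $\nu\ge\delta$, we have $a_j\ge c_0$, $V_j\ge\nu$ and $\|b_j\|\le c_1\nu$ for all $j=t,t+2,\dots,t+4N$.
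- **(E2)** In the setting of Theorem 4.6, we have $a_j\in[0.3,0.7]$ and $\|b_j\|\le c_1\varepsilon$ for all $j\in[t,t+4N']$, where $N'=\lceil K\ell/\varepsilon\rceil$.

*Proof.* For (E1), it suffices to treat $\nu\in\{\delta,2\delta,4\delta,\dots\}$, at the cost of halving $c_1$. Fix $t$ and $\nu$. Let $t'\in(t,t+N]$ be a perturbation time, and condition on all the noise except $\xi_{t'}$. Then $z=z_t$ and $v=v_t$ are fixed. We use the coordinate $y=(x-z)/h$.

*A convex set containing the trajectory.* On the event, $z_j=z+O(\eta)$ throughout the window. By Lemmas B.1 and C.1, the points $y_{t'+2i}$, $0\le i\le N$, lie in
$$\mathcal D=\{y:\ \|y\|\le C,\ \ S_zy=\pm av+b,\ \ a\in\mathcal J,\ \ b\perp v,\ \ \|b\|\le Cc_1\nu\}.$$
If $t'-t$ is even, the sign is $+$ and $\mathcal J=[c_0/2,\ \zeta(z)-\nu/2]$. If it is odd, the sign is $-$ and $\mathcal J$ is the image of that interval under $a\mapsto1-a$. The set $\mathcal D$ is convex.

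*The Jacobian.* When $b=0$,
$$DF_z=I-sA+\gamma s\,vv^\top. \tag{21}$$
So on $\mathcal D$, the two-step map, with the fixed noise included, has Jacobian $I-\sigma B+O(c_1\nu)$. Here $\sigma=1/(a(1-a))$ is bounded, and $\sigma\mu\ge2+c\nu$ by (20). By convexity, the difference $d$ of two trajectories in $\mathcal D$ is multiplied every two steps by an average of such matrices. That average has the same form.

*Growth of differences.* Take a small constant $c'$ and split $[\mu-c'\nu,\mu]$ into $D+1$ equal intervals. One of them has no eigenvalue of $B$ in its interior. Let $\mu'$ be its right endpoint, and let $P\neq0$ be the spectral projector of $B$ for $[\mu',\mu]$.

The matrix $I-\sigma B$ expands the range of $P$ by at least $\Lambda=\sigma\mu'-1$. There is $g=\Theta(\nu)$, independent of $\sigma$, such that $\Lambda\ge1+g$ and the norm of $I-\sigma B$ on $\ker P$ is at most $\Lambda-g$. Choose $c_1$ so that the error matrix has norm at most $g/4$. Then the new difference $d'$ satisfies
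$$\|Pd'\|-\|P^\perp d'\|\ge(\Lambda-g/2)\big(\|Pd\|-\|P^\perp d\|\big).$$

*The probability.* Suppose two values of $\xi_{t'}$ both lead to the event and differ by a vector of length $l$ in the range of $P$. Then $(1+g/2)^Nl/h\le2C$. Since $gN\ge cK\ell$, this forces $l\le\eta^{120}$ for large $K$. By Fubini's theorem, the conditional probability is $O(\eta^{20})$. A union bound over $O(\eta^{-2}\ell)$ pairs $(t,\nu)$ handles (E1).

For (E2), use $\mathcal J=[1/4,3/4]$ and $\|b\|\le Cc_1\varepsilon$. By (21) and $\eta\le\varepsilon^2$, the two-step Jacobian is $J+O(c_1\varepsilon)$, where $J$ is symmetric. It has eigenvector $v$ with eigenvalue $(1+\varepsilon s)(1+\varepsilon s')\ge1+\varepsilon$, where $s,s'$ are the two stableness values. Its norm on $v^\perp$ is at most $1$: tangent directions have multiplier exactly $1$, and transverse multipliers lie in $[-1/2,1-c]$. These properties survive averaging. Repeat the argument with $P=vv^\top$, $g=\varepsilon$, and $N'$ in place of $N$. ∎

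From now on we work on the event of Lemma C.2. The lemma remains true if $c_1$ is decreased.

### C.3 Confinement

Let $t_0=\lceil1/\eta\rceil$.

**Lemma C.3.** For $t_0\le t\le t_1$,
$$q_t=O(\delta^2),\qquad \min\{a_t,1-a_t\}\ge\zeta(z_t)-O(\delta).$$
Moreover, $\sum_{t=t_0}^{t_1}q_t=O(\phi/\eta^2)$.

*Proof.* Call $t$ *good at scale $\nu$* if $a_t\le0.6$, $V_t\le\nu$ and $q_t\le\nu^2$. From such a time, sample the trajectory by setting $t^+=t+2$ if $a_t\le1/2$, and $t^+=t+1$ otherwise. While the samples are aligned, Lemma C.1 gives
$$a_{t^+}\le0.6,\qquad V_{t^+}\le V_t^++C\phi. \tag{22}$$
Let $\nu_0$ be a small constant and let $2\delta\le\nu\le\nu_0$.

**Step 1: An energy inequality.** Put $Z_t=(V_t+\nu)^+$ and $W_t=q_t+C_0Z_t^2$, where $C_0$ is a large constant. We claim that, whenever $V_t\le2\nu$ and $q_t\le(2+4C_0)\nu^2$,
$$W_{t^+}\le W_t-c\nu q_t+C\phi\nu. \tag{23}$$

If $a_t>1/2$, then $Z_t=Z_{t^+}=0$, and the last claim of Lemma C.1 gives (23). If $a_t\le1/2$, then (18) and (19) give
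$$q_{t^+}-q_t\le(C_2V_t^+-c_2V_t^-)q_t+O(q_t^2+\phi\nu),$$
$$Z_{t^+}^2-Z_t^2\le-c_2Z_tq_t+O(q_t^2+\phi\nu),$$
with $c_2,C_2$ independent of $C_0$. Choose $C_0=1+C_2/c_2$. Since $Z_t\ge V_t^+$ and $Z_t+V_t^-\ge\nu$, the total coefficient of $q_t$ is at most $-c_2\nu$. For small $\nu_0$, the term $O(q_t^2)$ is absorbed. This proves (23).

**Step 2: Halving the scale.** Start at a time that is good at scale $\nu$. Consider the next $n_0$ blocks of $4N$ samples each, where $n_0$ is a large constant. Choose $K$ large in terms of $n_0$.

Since $N\phi\le2\delta/K$, induction using (22) and (23) gives $V_t\le2\nu$ and $W_t\le(2+4C_0)\nu^2$ throughout these blocks. Summing (23) gives $\sum q_t\le C\nu$, with $C$ independent of $n_0$. So some block has $\sum q_t\le C\nu/n_0$.

We also have $q_{t^+}\le(1+C\nu)q_t+C\phi\nu$. Hence $q_j\le C(q_i+\phi)$ whenever $i$ is among the $\lceil1/\nu\rceil\le N$ samples preceding $j$. Average over these $i$. For each of the last $2N+1$ samples $j$ of the block,
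$$q_j\le C\nu^2/n_0+C\phi\le(c_1\nu/2)^2.$$
Because (E1) does not occur at level $\nu/2$, one of these samples has $V_j<\nu/2$. It is good at scale $\nu/2$.

**Step 3: Reaching the first good time.** We use three facts about $Q=Q_{z_*}$ with $\gamma=1$ (ALP, Theorem 3.1 and Lemmas 3.4, 3.5 and A.1).

- The set $\mathcal I$ is invariant.
- If $w\in\mathcal I$ and $\|w\|>1/2$, then $\|Q(w)\|\le1/2$.
- If $w\in\mathcal I$, $\|w\|\le1/2$ and $\langle w,v_1\rangle\ne0$, then all later iterates have top coordinate at least $|\langle w,v_1\rangle|$ in absolute value. Their other coordinates tend to zero.

For $t\le t_0$, as long as $\|w_t\|$ is bounded above and below, we have $z_t=z_*+O(\eta)$ and $w_{t+1}=Q(w_t)+O(\phi)$. By (9) and the choice of $c_0$, either $w_0$ or $w_1$ is within $O(\phi)$ of the compact set
$$\mathcal C=\{w\in\mathcal I:\ \|w\|\le1/2,\ |\langle w,v_1\rangle|\ge2c_0\}.$$

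Fix a small constant $\rho>0$, and suppose $w_t$ is within $O(\phi)$ of $\mathcal C$. The three facts, continuity and compactness give a time $t'=t+O(1)$ with
$$\|b_{t'}\|\le\rho,\qquad a_t-\rho\le a_{t'}\le1/2+\rho.$$
Follow $t',t'+2,\dots$ until the first $j$ with $V_j<\nu_0$ or $\|b_j\|>c_1\nu_0$. Before then, (18) shows that $a$ falls by at most $C\phi$ every two steps. Since $N\phi$ is small and (E1) does not occur, $j\le t'+4N$. Also $\|b_j\|\le Cc_1\nu_0\le\nu_0$ if $c_1$ is small.

If $V_j<\nu_0$, then $j$ is good at scale $\nu_0$. Otherwise (18) gives
$$a_{j+2}\ge a_t-\rho-O(N\phi)+c\,c_1^2\nu_0^2\ge a_t+\rho,$$
provided $\rho$ is small enough. In this case $a_{j+2}<0.2$ and $\|b_{j+2}\|=O(\nu_0)$, so $w_{j+2}$ is again within $O(\phi)$ of $\mathcal C$. We repeat the argument from there. Each repetition raises $a$ by $\rho$, so a good time is reached in $O(N)$ steps.

**Step 4: Conclusion.** Repeating Step 2 reaches scale $2\delta$ within $O(N\ell)<t_0$ steps. A time that is good at scale $\delta$ is also good at scale $2\delta$, so Step 2 can then be repeated at that scale indefinitely. This gives the pointwise bounds at sampled times, and (15) gives them at skipped times.

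Finally, sum (23) with the fixed value $\nu=\nu_0$. This gives $\sum q_t=O(1+\phi t_1)$ over sampled times. At skipped times, $q_{t+1}=O(q_t+\eta^2)$. ∎

### C.4 Locking onto the Threshold

**Lemma C.4.** In the setting of Theorem 4.6, there is a parity class $\mathcal P$ such that $a_t=\zeta(z_t)+O(\delta)$ for all $t\in\mathcal P\cap[2t_0,t_1]$. For all $t\in[2t_0,t_1]$, the vector $b_t$ is within $O(\eta)$ of the middle eigenspace.

*Proof.* While $a_t\in[0.3,0.7]$, (16) gives $\|b_{t+2}\|\le(1-c)\|b_t\|+C\eta$. So $\|b_t\|=O(\eta)\le c_1\varepsilon$ after $O(\ell)$ such steps. Since (E2) does not occur, $a_t$ leaves this interval within $O(N')$ steps of $t_0$. At that time or the next, $a_t\le0.31$. Let $\mathcal P$ be the parity class of such a time.

Consider $n$ consecutive times in $\mathcal P$, starting at $t$, at which $a\le0.4$ and $V\le-\delta$. By (19) and Lemma C.3, at each such time $j$,
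$$\|b_{j+2}\|\le(1-c\delta)\|b_j\|+C\eta.$$
The sum of $q_j$ over these times is therefore $O(\delta+n\eta^2/\delta^2)$. Since $\eta\le\varepsilon^2$, (18) gives
$$a_{t+2n}\le a_t+O(\delta)-cn\varepsilon.$$

It follows that $a$ never reaches $0.4$ on $\mathcal P$, and that $V$ exceeds $-\delta$ within $O(1/\varepsilon)$ steps. Every later excursion below $-\delta$ starts at $V\ge-\delta-O(\delta^2)$. The same inequality keeps $V\ge-O(\delta)$ during the excursion, because $\zeta(z_t)$ moves by only $O(\eta^2)$ per step. Together with Lemma C.3, this proves the first claim.

Now apply the last formula of (15) twice. The matrix $(I-s_{t+1}A)(I-s_tA)$ commutes with $A$. Its transverse eigenvalues for $j\ne k$ are $1-2r_j(1-r_j)/\mu+O(\delta)$. By Assumption 4.2, they have absolute value at most $1-c$. The corresponding part of $b_t$ becomes $O(\eta)$ after $O(\ell)$ further steps and remains so. All these waiting times sum to less than $t_0$. ∎

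### C.5 Proofs of Theorems 4.4 and 4.6

We verify (14). The first $2t_0$ steps contribute $O(\eta)$ to each side. For later steps, (13) and Lemma 5.1 give
$$\frac{z_{t+1}-z_t}{h^2}=-\frac{\alpha^2}4u_t^2\,\nabla_\Gamma\log\lambda_1+G_tb_t+\frac{\alpha^2s_t^2}2\partial^2\Phi(z_t)[A^{1/2}b_t,A^{1/2}b_t]+O(\eta), \tag{24}$$
where $G_t=\alpha^2u_ts_t\,\partial^2\Phi(z_t)[v_t,A^{1/2}\,\cdot\,]$. Put $E_t=\delta(q_t+\phi)+\eta$. By Lemma C.3,
$$h^2\sum_tE_t=O(\delta\phi+\eta). \tag{25}$$

**The linear term telescopes.** Let $\widetilde G_t=\sigma_t^{-1}G_tB^\dagger$, where $B^\dagger$ is the pseudoinverse at $z_t$. By Lemma C.1, $\widetilde G_{t+2}-\widetilde G_t=O(q_t+\phi)$. Since $B$ is invertible on the transverse space, (16) gives
$$G_tb_t=\widetilde G_t(b_t-b_{t+2})+O(E_t)=\widetilde G_tb_t-\widetilde G_{t+2}b_{t+2}+O(E_t).$$
So this term contributes $O(\delta\phi+\eta)$ to $z_t$, uniformly in $t$.

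**Proof of Theorem 4.4.** Here $\phi=h=\eta$. We have $u_t^2=1+O(q_t+\eta)$, and the third term of (24) is $O(q_t)$. By Lemma C.3, $h^2\sum q_t=O(\eta)$. Thus (14) holds with $E=\eta$. ∎

**Proof of Theorem 4.6.** Here $\phi=\Theta(\varepsilon)$ and $\eta=O(\varepsilon\delta)$. By Lemmas C.4 and 5.1, the third term of (24) equals
$$-\frac{\alpha^2}4\,rY_t\,\nabla_\Gamma\log\lambda_k+O(\eta).$$

Let $t\in\mathcal P$ and put $d_t=a_{t+2}-a_t$. By Lemma C.4, $s_t=1/\zeta+O(\delta)$ and $s_{t+1}=1/(1-\zeta)+O(\delta)$. So (15) and (17) give
$$Y_{t+1}=\kappa^2Y_t+O(E_t),\qquad u_{t+1}^2=u_t^2+2d_t+O(E_t).$$
Since $\beta=O(\varepsilon)$, the first identity of (17), at times $t$ and $t+1$, becomes
$$u_t^2+Y_t=\zeta^{-\beta}+O(E_t),\qquad u_t^2+\kappa^2Y_t=(1-\zeta)^{-\beta}-2d_t+O(E_t).$$
This is the system (5) with perturbed right-hand sides, and $1-\kappa^2\ge c$. Therefore
$$(u_t^2,\ u_{t+1}^2,\ Y_t,\ Y_{t+1})=(\omega_1,\ \omega_1,\ Y_*,\ \kappa^2Y_*)+g(z_t)\,d_t+O(E_t) \tag{26}$$
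for a bounded Lipschitz function $g$.

For any bounded Lipschitz $\tilde g$, summation by parts gives $\sum_{t\in\mathcal P}\tilde g(z_t)d_t=O(1)$ over any time interval, because the path $z_t$ has length $O(1)$. Add (24) at times $t$ and $t+1$, substitute (26), and sum over $\mathcal P$. Since $r(1+\kappa^2)Y_*=2\omega_k$, the main term for each pair is $2f(z_t)$. By (25), (14) holds with $E=\varepsilon\delta$, which is the stated tracking bound.

Finally, $\theta_t^2$, $q_t$ and $Y_t$ are comparable at aligned times. Averaging the last two coordinates of (26), with $Y_*=\Theta(\varepsilon)$, shows that the mean of $\theta_t^2$ is $\Theta(\varepsilon)+O(\varepsilon\delta)=\Theta(\varepsilon)$. ∎
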